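# Block Randomization in Alternating Least Squares: Collapse on Tensor Rings and Permanent Failure on Tensor Trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-randomized methods for tensor ring (TR) decomposition update a randomly chosen core instead of sweeping through the cores. We study this choice for alternating least squares with exact block solves, exact arithmetic and Gaussian initial cores.

Consider any block-diagonal tensor of large order $N$ whose mode sizes are bounded and at least the products of the adjacent TR-ranks. For $\ln^2N\le T=o(N)$, we prove that $T$ random updates reduce the overlap with all summands but one to $\exp(-2^{\Omega(T)})$, with probability tending to one. Recovery then requires exponentially many updates or doubly exponential ill-conditioning.

For tensor train ranks, we give two explicit approximation problems that need no conditioning hypothesis. On the first, cyclic sweeps approach the global minimizer in polynomially many updates, whereas random selection needs exponentially many. On the second, one sweep attains an exponentially small error, whereas after $\lceil\ln^2N\rceil$ random updates no sequence of further updates brings the relative error below $0.7$. Both statements hold with high probability.

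**Keywords:** Tensor ring decomposition · Tensor train · Alternating least squares · Randomized block coordinate descent · Lower bounds

**Mathematics Subject Classification:** 15A69 · 68W20 · 90C26

## 1 Introduction

The tensor ring (TR) format [19] stores a tensor of order $N$ in cores $\mathcal G_n\in\mathbb R^{R_n\times I_n\times R_{n+1}}$, with $R_{N+1}=R_1$. Writing $\mathbf G_n(i)$ for the lateral slices, the represented tensor is

$$\mathrm{TR}(\{\mathcal G_n\})(i_1,\dots,i_N)=\mathrm{Trace}\big(\mathbf G_1(i_1)\cdots\mathbf G_N(i_N)\big).$$

The case $R_1=1$ is the tensor train (TT) format [12]. Given data $\mathcal X$, one wants to solve

$$\min_{\mathcal G_1,\dots,\mathcal G_N}\ \|\mathrm{TR}(\{\mathcal G_n\})-\mathcal X\|_F.\tag{1.1}$$

Alternating least squares (ALS) minimizes over one core at a time, traditionally in the cyclic order $1,\dots,N$.

Randomness can enter ALS through the sampled fibers [10] and through the choice of the core. Following work on CP decomposition [5], Yu, Li and Zhou [17] combined the two and added the preconditioner of scaled gradient descent [16]. With the exact gradient, the exact block Hessian and a unit step, their method TR-ScaledBRSGD is ALS with uniformly random blocks. Their analysis concerns stationarity. It leaves open whether random blocks find approximations as good as those found by sweeps.

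Convex theory gives little reason for concern. Random selection has good complexity bounds [11] and can beat the cyclic order by a quadratic factor [15], although the cyclic order wins on some diagonally dominant quadratics [7]. For trains, the sweep is well understood locally [9, 14]. For rings, Chen, Li and Lu [3] constructed spurious local minima and proved one-sweep convergence at very large ranks. Furman et al. [6] trace the difficulty of tree networks to degenerate saddles, and Du et al. [4] constructed functions on which randomly started gradient descent needs exponential time to pass saddles. We know of no earlier result that separates the two orders for TR or TT approximation from a random start.

In this paper, we show that the order can decide whether ALS succeeds at all. All results assume exact block solves, exact arithmetic and standard Gaussian initial cores. They hold with failure probability $O(T/N+\ln^2N/\sqrt N)$ when the first $T$ blocks are random and $\ln^2N\le T\le N/10$.

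- **Collapse (Theorem 3.1).** Let the mode sizes be bounded, with $I_n\ge R_nR_{n+1}$. For every block-diagonal tensor, the overlap with all summands but one becomes doubly exponentially small in $T$. This happens even if the ranks suffice to represent the tensor exactly.
- **Cost of recovery (Theorem 3.2).** In the same setting, suppose a later sequence of updates regains the lost summands. Then its length times the logarithm of its worst condition number is exponential in $T$.
- **Exponential separation (Theorem 3.3).** For TT-rank two and a fixed pattern of eight nonzero entries, cyclic ALS comes within any fixed distance of the optimum in $O(N^{3/2}\ln N)$ updates. After $T$ random updates, every order needs $2^{\Omega(T)}$.
- **Permanent failure (Theorem 3.4).** For a tensor exponentially close to TT-rank two, one sweep gives an exponentially small error. After $\lceil\ln^2N\rceil$ random updates, the squared relative error stays above $1/2-o(1)$ forever, whatever order is used next.

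In the last two results the prescribed ranks are smaller than the exact ranks of the data.

The collapse is related to the superlinear selection of one component by the power method for orthogonal tensors [2, 18]. That method fits a single rank-one term. Our observation is that a random order forces the same selection at every rank, because the cores not yet updated isolate the updated ones from each other. To make this precise we use injectivity, a standard notion for matrix product states [13]. Our analysis of the sweep is a randomized range-finder argument [8], as used for TT rounding in [1].

Section 2 fixes the notation and the algorithm. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[I]=\{1,\dots,I\}$.

**Definition 2.1 (Unfoldings and Subchains).** The matrix $\mathbf G_{n(2)}\in\mathbb R^{I_n\times R_nR_{n+1}}$ has the vectorized slices $\mathbf G_n(i)$ as rows. The *subchain tensor* of a cyclic interval of modes consists of all products of slices along that interval. The matrix $\mathbf G^{\ne n}_{[2]}$ has as rows the vectorized products along the interval that omits only $n$. It is the coefficient matrix of the least squares problem for $\mathcal G_n$.

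**Definition 2.2 (Block-Diagonal Tensor).** Suppose every index of every mode carries a *label* in $[q]$, with $q\ge2$. A tensor is *block-diagonal* if $\mathcal X=\mathcal X_1+\dots+\mathcal X_q$, where each $\mathcal X_a$ is nonzero and is supported on entries whose $N$ indices all have label $a$.

> **Algorithm 1** ALS with block order $\xi^1,\xi^2,\dots$
>
> 1. Draw all entries of all cores independently from $\mathcal N(0,1)$. Call the resulting ring $\mathcal Y^0$.
> 2. For $t=1,2,\dots$, replace $\mathcal G_{\xi^t}$ by the minimum-norm minimizer of (1.1) over this core. Call the resulting ring $\mathcal Y^t$.

We put $\mathrm{RSE}_t=\|\mathcal X-\mathcal Y^t\|/\|\mathcal X\|$. A mode is *visited* once it has been selected. A *sweep* is the sequence $1,\dots,N$, and the *cyclic order* repeats it.

**Definition 2.3 ($T$-Random Order).** An order is *$T$-random* if $\xi^1,\dots,\xi^T$ are drawn uniformly from $[N]$, either with or without replacement, independently of the initial cores. The *continuation* $\xi^{T+1},\xi^{T+2},\dots$ is arbitrary and may depend on the data and the iterates.

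Uniform block selection and random reshuffling are both $T$-random for every $T\le N$.

Let $\mathbb T^t$ be the linear space of rings obtained from iterate $t-1$ by varying core $\xi^t$, and let $P^t$ be the orthogonal projector onto it. Then $\mathcal Y^t=P^t\mathcal X$ and $\mathcal Y^{t-1}\in\mathbb T^t$. Hence $\mathrm{RSE}_t$ is nonincreasing, and $\|\mathcal Y^t\|$ is nondecreasing for $t\ge1$.

**Definition 2.4 (Share).** Fix a label $a$ and put $\mathcal Z=\mathcal X-\mathcal X_a$. For a set $S$ of modes, let $\Pi_S$ set to zero every entry that has label $a$ at some mode in $S$. For a nonzero ring or subchain tensor $\mathcal Y$, its *share* on $S$ is

$$w_S(\mathcal Y)=\|\Pi_S\mathcal Y\|/\|\mathcal Y\|.$$

We write $\rho_t=w_{\xi^t}(\mathcal Y^t)$.

The projector $P^t$ acts as the identity on mode $\xi^t$. Thus $\Pi_{\xi^t}\mathcal Y^t=P^t\mathcal Z$, and this tensor is orthogonal to $P^t\mathcal X_a$. It follows that

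$$\langle\mathcal Y^t,\mathcal Z\rangle=\rho_t^2\|\mathcal Y^t\|^2,\qquad \langle\mathcal Y^t,\mathcal X_a\rangle=(1-\rho_t^2)\|\mathcal Y^t\|^2,\qquad \mathrm{RSE}_t^2\ge\frac{\|\mathcal Z\|^2}{\|\mathcal X\|^2}-\rho_t^2.\tag{2.1}$$

Moreover, $\langle\mathcal Y,\mathcal Z\rangle=\langle\Pi_S\mathcal Y,\mathcal Z\rangle$ for every $S$. Maximizing over unit tensors in $\mathbb T^t$ gives

$$\rho_t\le\frac{\|\mathcal X\|}{\|\mathcal Y^1\|}\ \max_{0\ne\mathcal Y\in\mathbb T^t}w_S(\mathcal Y).\tag{2.2}$$

## 3 Main Results

Throughout, $T$ is an integer and

$$R_nR_{n+1}\le I_n\le I_{\max},\qquad \ln^2N\le T\le N/10.$$

We put

$$\varepsilon=\exp\big(-N^2\,2^{T/40}\big),\qquad p=C\Big(\frac TN+\frac{\ln^2N}{\sqrt N}\Big).$$

The constant $C$ and all implied constants depend only on $I_{\max}$. We assume that $N$ is sufficiently large in terms of $I_{\max}$.

### 3.1 Collapse for TR decomposition

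The basic tool says that well-conditioned cores split a ring into nearly independent parts. Nothing is assumed about the other cores.

**Lemma 3.1 (Separation).** Let $\mathcal Y\ne0$ be a ring. Let $J$ be a nonempty set of modes such that each $\mathbf G_{j(2)}$, $j\in J$, has full column rank and condition number at most $\kappa$. Let $\mathcal A_1,\dots,\mathcal A_d$ be the subchain tensors of the maximal cyclic intervals outside $J$. There is $\nu>0$, depending only on the cores in $J$, such that for every $S$ disjoint from $J$,

$$\nu\prod_l\|\Pi_S\mathcal A_l\|\le\|\Pi_S\mathcal Y\|\le\kappa^{|J|}\nu\prod_l\|\Pi_S\mathcal A_l\|.$$

In particular, $w_S(\mathcal Y)$ and $\prod_lw_S(\mathcal A_l)$ differ by a factor of at most $\kappa^{|J|}$.

By (2.2), a core updated between two unvisited neighbours receives roughly the product of the existing shares. A random order makes many such updates. A sweep makes only one.

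**Theorem 3.1 (Collapse).** Let $\mathcal X$ be any block-diagonal tensor and let the order be $T$-random. With probability at least $1-p$, there is a label $a$ such that $\rho_t\le\varepsilon$ for all $T/2<t\le T$. For these $t$,

$$0\le\langle\mathcal Y^t,\mathcal X-\mathcal X_a\rangle\le\varepsilon^2\|\mathcal X\|^2,\qquad\text{while}\qquad\langle\mathcal Y^t,\mathcal X_a\rangle\ge\tfrac12N^{-6N}\|\mathcal X\|^2 .$$

**Remark 3.1.** Algorithm 1 is invariant in distribution under orthogonal changes of basis in the modes. The result therefore also covers sums of tensors whose mode subspaces are mutually orthogonal in every mode.

### 3.2 The cost of recovery

The lost summands can return quickly only through very ill-conditioned subproblems. Define

$$K_s=\inf\ \max_{n}\ \frac{\prod_{k\ne n}\|\mathcal G_k\|}{\sigma_{\min}(\mathbf G^{\ne n}_{[2]})}\in[1,\infty].$$

The infimum is over all gauge transformations $\mathbf G_n(i)\mapsto\mathbf A_n\mathbf G_n(i)\mathbf A_{n+1}^{-1}$ of the cores of iterate $s$. A large $K_s$ therefore cannot be removed by rescaling or orthogonalizing the cores.

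**Theorem 3.2 (Time or Conditioning).** In the setting of Theorem 3.1, the following holds with probability at least $1-p$ for all continuations simultaneously. If

$$\mathrm{RSE}_t^2<\frac{\|\mathcal X-\mathcal X_a\|^2}{\|\mathcal X\|^2}-\varepsilon,$$

then $t>T$ and

$$t\Big(1+\ln\max_{T\le s<t}K_s\Big)>2^{T/40}.$$

This includes exactly representable tensors on rings with all ranks larger than one.

### 3.3 Random and cyclic orders for TT decomposition

We now remove the conditioning alternative for an explicit family. Fix $R\ge2$ and take

$$R_1=1,\qquad R_2=\dots=R_N=R,\qquad I_n=R^3.$$

Indices are pairs $(a,i)\in[R]\times[R^2]$, with label $a$. *Bond $k$* joins modes $k$ and $k+1$.

**Definition 3.1 (Test Tensors).** Let the set $B$ of *marked bonds* be either $B_1=\{\lfloor N/2\rfloor\}$ or $B_2=\{\lfloor N/3\rfloor,\lfloor2N/3\rfloor\}$. Put $\lambda_1=1$ and $\lambda_i=\delta$ for $i\ge2$. The entry of $\mathcal X_{B,\delta}$ at $((a_n,i_n))_{n=1}^N$ equals $\prod_{m\in B}\lambda_{i_m}$ if

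- $a_1=\dots=a_N$,
- $i_m=i_{m+1}$ for every $m\in B$, and
- $i_n=1$ at every mode not adjacent to a marked bond.

All other entries are zero.

This tensor is block-diagonal, with $R$ summands of equal norm. At $\delta=0$ it equals

$$\mathcal Y^*=\sum_{a=1}^R\mathbf e_{(a,1)}^{\otimes N},$$

which has TT-rank $R$. The entries of size $\delta$ allow the surviving summand to occupy the whole rank at each marked bond.

**Theorem 3.3 (Exponential Separation).** Let $\mathcal X=\mathcal X_{B_1,\delta}$ with $e^{-N}\le\delta\le1/(2R)$. Then $\mathcal Y^*$ solves (1.1), with relative error at most $R\delta$.

(a) For the cyclic order, with probability $1-O(1/N)$,

$$\|\mathcal Y^{sN}-\mathcal Y^*\|\le\delta^{2s-1}N^{\sqrt N}\|\mathcal X\|\qquad\text{for all }s\ge1.$$

(b) For a $T$-random order, with probability at least $1-p$, every continuation satisfies

$$\mathrm{RSE}_t^2\ge1-\frac1R-\varepsilon\qquad\text{for all }t\le2^{T/40}.$$

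For example, $R=2$ and $\delta=1/4$ give a tensor with eight nonzero entries and optimal squared relative error $3/19$. Taking $T$ to be a small multiple of $N$, uniform selection stays above $1/2-\varepsilon$ for $2^{\Omega(N)}$ updates with probability at least $0.99$.

**Theorem 3.4 (Permanent Failure).** Let $\mathcal X=\mathcal X_{B_2,\delta}$ with $\exp(-2^{T/40})\le\delta\le1/(2R)$.

(a) For the cyclic order, with probability $1-O(1/N)$,

$$\mathrm{RSE}_N\le\delta N^{\sqrt N}.$$

(b) For a $T$-random order, with probability at least $1-p$, every continuation satisfies

$$\mathrm{RSE}_t^2\ge1-\frac1R-\varepsilon\qquad\text{for all }t\ge0.$$

**Remark 3.2.** Take $\delta=e^{-N}$ and $T=\lceil\ln^2N\rceil$. With probability tending to one, a sweep followed by random updates has error at most $e^{-N/2}$ from time $N$ on. With probability tending to one, $T$ random updates followed by any number of sweeps never reach error $0.7$.

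The lower bounds rest on two lemmas. Let $\mathbf Y^{\langle k\rangle}$ be the unfolding of a train with modes $1,\dots,k$ as rows. It factors as $\mathbf L_k\mathbf M_k$, where the *interfaces* $\mathbf L_k$ and $\mathbf M_k$ are formed from the cores to the left and to the right of bond $k$. We put $\mathbf L_0=\mathbf M_N=1$. The marked bonds cut the modes into *segments*. A *run* is a maximal interval of visited modes inside a segment.

**Lemma 3.2 (Structure of the Iterates).** For $\mathcal X=\mathcal X_{B,\delta}$, the following hold almost surely, for all orders and at all times.

(i) The interfaces $\mathbf L_k$ and $\mathbf M_k$ have rank $R$ for $1\le k<N$.

(ii) A visited core has slices $\mathbf G_k(a,i)=\mathbf f_a\mathbf g_{a,i}^\top$ if $k\in B$, and $\mathbf G_k(a,i)=\mathbf f_{a,i}\mathbf g_a^\top$ if $k-1\in B$. Otherwise $\mathbf G_k(a,1)=\mathbf f_a\mathbf g_a^\top$ and the remaining slices vanish.

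(iii) Every nonzero entry of the iterate has a constant label along each run.

**Lemma 3.3 (Growth of the Share).** Let $\mathcal X=\mathcal X_{B,\delta}$ with $0<\delta\le1$, and let the order be $T$-random. Put

$$\chi=2\sqrt R\,N^{3N+12}/\delta,\qquad\theta_t=\max_{T/2<s\le t}\rho_s .$$

With probability at least $1-p$, we have $\theta_T\le\varepsilon$, and the following holds for every continuation. Whenever $t\ge T$ and $\theta_t\le\chi^{-6}$,

$$\rho_{t+1}\le\chi^6\theta_t\quad\text{if }B=B_1,\qquad\qquad\rho_{t+1}\le\chi^{11}\theta_t^2\quad\text{if }B=B_2.$$

## 4 Concluding Remarks

A random block order changes what ALS can recover. On block-diagonal data, its first updates discard all summands but one at a doubly exponential rate. On the test tensors, undoing this takes exponentially many updates or is impossible, although the cyclic order succeeds from the same initial distribution.

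The results isolate block randomization. They do not cover sampled fibers, damping or step sizes below one, and they do not contradict guarantees of stationarity. They are asymptotic in $N$ and use exact orthogonality of the summands.

Two questions remain open. The first is whether Theorems 3.3 and 3.4 extend to rings with all ranks larger than one. The second is whether uniform selection can need exponentially many updates on an exactly representable train. For block-diagonal data in these settings, we prove only Theorems 3.1 and 3.2.

## Appendix A Proofs of the Results

### A.1 Proof of Lemma 3.1

Form the tensor product of $\mathcal A_1,\dots,\mathcal A_d$ and of one identity matrix for each bond with both ends in $J$. Its open rank indices are exactly those of the cores in $J$. Applying $\bigotimes_{j\in J}\mathbf G_{j(2)}$ to these indices gives $\mathcal Y$.

This linear map commutes with $\Pi_S$. Its singular values lie between $\prod_{j\in J}\sigma_{\min}(\mathbf G_{j(2)})$ and $\kappa^{|J|}$ times that number. The norm of a tensor product is the product of the norms, which proves the inequalities. Dividing by the case $S=\emptyset$ gives the statement on shares. ∎

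### A.2 Proof of Theorem 3.1

From now on, put

$$\kappa=N^3,\qquad\mu=N^{3N},\qquad t_0=2\lceil3\log_2N\rceil .$$

Removing the modes $\lfloor N/2\rfloor$ and $N$ splits the ring into two *halves*. Call step $t$ *fresh* if $\xi^t$ and its two cyclic neighbours were all unvisited before that step. Call a pair of steps $(t-1,t)$ *good* if step $t-1$ is fresh and the two selected modes lie in different halves.

**Step 1: events for the order.** We require the following.

- (O1) The modes $\xi^1,\dots,\xi^{t_0}$ have pairwise cyclic distance at least four. The modes $\lfloor N/2\rfloor$ and $N$ are unvisited at time $T$.
- (O2) Each half is selected during $(t_0/2,t_0]$ and during $(T/2,T]$.
- (O3) At least $T/40$ pairs $(t-1,t)$ with $t$ even and $t_0+2\le t\le T/2$ are good.

Event (O1) fails with probability $O((t_0^2+T)/N)$. Under either sampling rule, and conditionally on the past, each half is selected with probability at least $1/3$. So (O2) fails with probability $O(1/N)$.

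Up to time $T/2$, a step is fresh and lies in a half with conditional probability at least $4/5$. There are at least $T/5$ pairs in (O3), and each is therefore good with conditional probability at least $1/4$. By a Chernoff bound, (O3) fails with probability $e^{-\Omega(T)}=O(1/N)$.

We now fix an order satisfying these events.

**Step 2: events for the initial cores.** For a Gaussian matrix of bounded size with at least as many rows as columns, $\Pr(\sigma_{\min}<x)=O(x)$. Hence, with probability $1-O(1/N)$, all initial cores satisfy

$$\|\mathcal G_n\|\le N,\qquad\sigma_{\min}(\mathbf G_{n(2)})\ge N^{-2}.\tag{A.1}$$

Lemma 3.1 then applies to every nonempty set of unvisited modes.

Let $\Phi$ be a multilinear form in $d$ independent standard Gaussian vectors of bounded dimension, and let $\phi$ be the Euclidean norm of its coefficients. Then

$$\Pr\big(|\Phi|<N^{-2d}\phi\big)=O(d/N^2).\tag{A.2}$$

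Indeed, for a fixed matrix $\mathbf A$ and a Gaussian vector $\mathbf z$, projecting $\mathbf z$ on a top singular vector shows that $\Pr(\|\mathbf A\mathbf z\|<N^{-2}\|\mathbf A\|)=O(N^{-2})$. Contracting the arguments one at a time gives (A.2).

As a form in all $N$ cores, $\langle\mathcal Y^0,\mathcal X\rangle$ has coefficient norm at least $\|\mathcal X\|$. Also $\|\mathcal Y^0\|\le\prod_n\|\mathcal G_n\|\le N^N$. Thus, with probability $1-O(1/N)$,

$$\|\mathcal Y^1\|\ge\frac{|\langle\mathcal Y^0,\mathcal X\rangle|}{\|\mathcal Y^0\|}\ge\frac{\|\mathcal X\|}\mu .\tag{A.3}$$

Next put $h_b=\langle\mathcal Y^0,\mathcal X_b\rangle$. These variables are almost surely nonzero. They are independent because they involve disjoint slices.

Let $r_{n,b}$ be the norm of the label-$b$ part of the initial core $n$. The norm and direction of a Gaussian vector are independent. Hence $\ln|h_b|$ equals $\sum_n\ln r_{n,b}$ plus a variable independent of this sum. The terms of the sum are independent logarithms of chi variables with bounded degrees of freedom. By the Berry–Esseen theorem, $\ln|h_b|$ lies in any given interval of length $\ell\ge1$ with probability $O(\ell/\sqrt N)$.

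So, with probability $1-O(\ln^2N/\sqrt N)$, there is a label $a$ with

$$|h_b|\le N^{-16t_0}|h_a|\qquad\text{for all }b\ne a.\tag{A.4}$$

This is the label in the theorem.

Finally, let $\mathcal Y(\mathcal C)$ be the ring with arbitrary cores $\mathcal C_1,\dots,\mathcal C_{t_0}$ at the modes $\xi^1,\dots,\xi^{t_0}$ and the initial cores elsewhere. Let $\phi_b$ be the coefficient norm of the form $\mathcal C\mapsto\langle\mathcal Y(\mathcal C),\mathcal X-\mathcal X_b\rangle$. Apply (A.2) for each $b$, conditionally on the other cores. With probability $1-O(1/N)$ all these bounds hold, and together with (A.4) they give

$$\phi_a\le N^{2t_0}|\langle\mathcal Y^0,\mathcal Z\rangle|\le qN^{-14t_0}|h_a|.\tag{A.5}$$

The total failure probability is at most $p$. The rest of the proof is deterministic.

**Step 3: the first $t_0$ updates.** Apply Lemma 3.1 to the $2t_0$ neighbours of $\xi^1,\dots,\xi^{t_0}$. For some $\nu>0$ independent of $\mathcal C$,

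$$\nu\prod_s\|\mathcal C_s\|\le\|\mathcal Y(\mathcal C)\|\le N^{6t_0}\nu\prod_s\|\mathcal C_s\|.$$

Let $\eta_s$ be the share of the core produced at step $s\le t_0$, on its own mode. The lemma also gives $\eta_s\le N^{6t_0}\rho_s$.

The form $\langle\mathcal Y(\mathcal C),\mathcal Z\rangle$ does not involve slices of label $a$. Therefore

$$\|P^s\mathcal Z\|\le\frac{\phi_a}\nu\prod_{r<s}\eta_r .$$

On the other hand,

$$\|\mathcal Y^s\|\ge\|P^1\mathcal X_a\|\ge\frac{|h_a|}{\|\mathcal Y^0\|}\ge\frac{|h_a|}{N^{7t_0}\nu}.$$

With (A.5), these give

$$\max(\rho_s,\eta_s)\le qN^{-t_0}\prod_{r<s}\eta_r\le\tfrac12\prod_{r<s}\eta_r .$$

By induction, $\rho_s$ and $\eta_s$ are at most $2^{-2^{s-1}}$. In particular,

$$\rho_s\le2^{-N^3}\qquad\text{for }t_0/2<s\le t_0.\tag{A.6}$$

**Step 4: repeated squaring.** Let $V_t$ be the set of modes visited by time $t\le T$. Let $u_t$ and $v_t$ be the shares on $V_t$ of the subchain tensors of the two halves.

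Suppose $\xi^t$ lies in the first half, so that $v_t=v_{t-1}$. Use Lemma 3.1 with $J=\{\lfloor N/2\rfloor,N\}$, together with (2.2) and (A.3). This gives

$$u_t\le\kappa^2\rho_t,\qquad\rho_t\le\mu\kappa^2v_{t-1}.$$

If step $t$ is fresh, first use the lemma with $J=\{\xi^t-1,\xi^t+1\}$, read cyclically. Every nonzero $\mathcal Y\in\mathbb T^t$ then satisfies

$$w_{V_{t-1}}(\mathcal Y)\le\kappa^4w_{V_{t-1}}(\mathcal Y^{t-1})\le\kappa^6u_{t-1}v_{t-1}.$$

Hence $\rho_t\le\mu\kappa^6u_{t-1}v_{t-1}$ in this case. The same bounds hold with the halves exchanged.

Put $A=\mu\kappa^8$ and $y_t=\max(u_t,v_t)$. We have shown that

$$\max(\rho_t,y_t)\le Ay_{t-1}\quad\text{at every step},\qquad y_t\le A^2y_{t-2}^2\quad\text{after a good pair}.$$

Define $x_t=-\ln y_t-(T-t)\ln A$. Then $x_t\ge x_{t-1}$ at every step, and $x_t\ge2x_{t-2}$ after a good pair.

Apply (O2) and (A.6) to the last update of each half up to time $t_0$. This gives $y_{t_0}\le\kappa^22^{-N^3}$. Since $T\ln A=O(N^2\ln N)$, we get $x_{t_0}\ge N^2$. By (O3), $x_t\ge N^22^{T/40}$ for $\lfloor T/2\rfloor\le t\le T$. Consequently,

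$$\rho_t\le Ay_{t-1}\le e^{-x_{t-1}}\le\varepsilon\qquad\text{for }T/2<t\le T.$$

The bounds on the overlaps follow from (2.1) and (A.3). ∎

### A.3 Proof of Theorem 3.2

Work on the event of Section A.2. Let $j$ and $j'$ be the last modes selected in the two halves up to time $T$. Both were selected after time $T/2$, and neither half changes between that selection and time $T$. Put

$$z_t=\max\big(w_j(\mathcal Y^t),\,w_{j'}(\mathcal Y^t)\big).$$

Lemma 3.1 gives $z_T\le\kappa^4\varepsilon$.

Let $t>T$. Choose a gauge for iterate $t-1$, and let $K$ be the corresponding maximum in the definition of $K_{t-1}$. The space $\mathbb T^t$ does not depend on this choice.

The norm of a ring is at most the product of the norms of its cores. It is also at least $\sigma_{\min}(\mathbf G^{\ne n}_{[2]})\|\mathcal G_n\|$ for each $n$. For $i\ne\xi^t$ and nonzero $\mathcal Y\in\mathbb T^t$, these two facts give

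$$w_i(\mathcal Y)\le Kw_i(\mathcal G_i)\le K^2w_i(\mathcal Y^{t-1}).$$

At least one of $j,j'$ differs from $\xi^t$. Using (2.2) and taking the infimum over gauges, we obtain

$$\max(\rho_t,z_t)\le\mu K_{t-1}^2z_{t-1}.$$

If $t(1+\ln\max_{T\le s<t}K_s)\le2^{T/40}$, iteration yields

$$\rho_t\le\kappa^4\varepsilon\exp\big(3N\ln N\cdot2^{T/40}\big)\le\sqrt\varepsilon .$$

Then (2.1) gives $\mathrm{RSE}_t^2\ge\|\mathcal Z\|^2/\|\mathcal X\|^2-\varepsilon$. For $t\le T$, the same bound follows from Theorem 3.1 and the monotonicity of $\mathrm{RSE}_t$. ∎

### A.4 Proof of Lemma 3.2

When the interfaces have full rank, the update at mode $k$ is

$$\mathbf G_k(a,i)=\mathbf L_{k-1}^\dagger\,\mathbf X_k(a,i)\,\mathbf M_k^\dagger.\tag{A.7}$$

Here $\mathbf X_k(a,i)$ is the section of $\mathcal X$ at index $(a,i)$ of mode $k$, with the earlier modes as rows.

**(i)** The natural cores of $\mathcal Y^*$ have interfaces with orthonormal columns or rows. Substitution shows that (A.7) leaves these cores unchanged.

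Fix a finite order. By induction, the Gram determinants of all interfaces along this order are rational functions of the initial entries, and they equal one at the cores of $\mathcal Y^*$. They are therefore defined and nonzero almost surely. There are only countably many finite orders.

**(ii)** Each matrix $\mathbf X_k(a,i)$ has rank at most one. If $k\in B$, its left factor can be chosen independent of $i$. If $k-1\in B$, the same is true of its right factor. In the remaining case, it vanishes for $i\ne1$. Now apply (A.7).

**(iii)** Let $k$ and $k+1$ lie in one run. By symmetry, assume that $k+1$ was updated more recently.

At that update, (ii) gives $\mathbf L_k=\mathbf U\mathbf H$. The rows of $\mathbf H$ are the vectors $\mathbf g_a^\top$ of core $k$, and column $a$ of $\mathbf U$ is supported on label $a$ at mode $k$. By (i), $\mathbf H$ is invertible and the columns of $\mathbf U$ are nonzero. They are also orthogonal.

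The left factor of the new label-$b$ slices is $\mathbf f_b=\mathbf H^{-1}\mathbf U^\dagger\mathbf x_b$, where $\mathbf x_b$ is supported on label $b$. So $\mathbf H\mathbf f_b$ is a multiple of $\mathbf e_b$. Hence $\mathbf g_a^\top\mathbf f_b=0$ for $a\ne b$, and slices of cores $k$ and $k+1$ with different labels multiply to zero. ∎

### A.5 Proof of Lemma 3.3

Add the following to the event of Section A.2:

- the conclusions of Lemma 3.2 hold;
- no mode adjacent to a marked bond is visited by time $T$;
- at these modes, the $R^2\times R^2$ submatrix of the initial $\mathbf G_{n(2)}$ belonging to any one label has condition number at most $\kappa$;
- every segment is selected during $(T/2,T]$.

This increases the failure probability by $O(T/N)$. Theorem 3.1 gives $\theta_T\le\varepsilon$. Relabel so that $a=1$, and note that $\chi=2\sqrt R\mu\kappa^4/\delta$.

For a matrix of rank $R$, write $\mathrm{cond}=\sigma_1/\sigma_R$. For any vectors $\mathbf x,\mathbf z$, the numbers $\mathbf x^\top\mathbf G_k(a,i)\mathbf z$ are the entries of $\mathbf G_{k(2)}\mathrm{vec}(\mathbf x\mathbf z^\top)$. Summing over the rows or columns of the adjacent interface gives

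$$\mathrm{cond}(\mathbf L_k)\le\kappa,\qquad\mathrm{cond}(\mathbf M_{k-1})\le\kappa\qquad\text{if }k\text{ is unvisited}.\tag{A.8}$$

If $k$ is adjacent to a marked bond, this remains true after restriction to label 1 at mode $k$.

For $m\in B$, let $\widehat{\mathbf Y}^s_m$ be the submatrix of the unfolding of $\mathcal Y^s$ at bond $m$ with label 1 at both modes $m$ and $m+1$. Assume $\theta_t\le\chi^{-6}$. We prove the following by induction on $s=T,\dots,t$.

- $(\mathrm C_s)$: $\sigma_R(\widehat{\mathbf Y}_m^s)\ge\|\mathcal Y^s\|/\chi$ for every $m\in B$.
- $(\mathrm W_s)$: if mode $j$ lies in a run at time $s$ whose last update was after time $T/2$, then $w_j(\mathcal Y^s)\le\chi^4\theta_s$.

We first record a consequence of $(\mathrm C_s)$. A unit vector in the row space of $\mathbf M_m$ is a combination of the rows of $\mathbf Y^{\langle m\rangle}$ with coefficient norm at most $\chi/\|\mathcal Y^s\|$. Let $\mathcal W$ be any tensor whose unfolding at bond $m$ has all its rows in this space, and let $S$ lie to the right of the bond. Then

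$$\|\Pi_S\mathcal W\|\le\chi\,w_S(\mathcal Y^s)\,\|\mathcal W\|.\tag{A.9}$$

The mirror statement holds on the left.

**Step 1: proof of $(\mathrm C_s)$.** By (2.1) and (A.3),

$$\|\widehat{\mathbf Y}^s_m\|\ge\frac{\langle\mathcal Y^s,\mathcal X_1\rangle}{\|\mathcal X_1\|}\ge\frac{\|\mathcal Y^s\|}{2\mu}>0 .$$

It therefore suffices to show that $\widehat{\mathbf Y}^s_m$ has rank $R$ and condition number at most $\kappa^4/\delta$. Put $\boldsymbol\Lambda=\mathrm{diag}(\lambda_i)$. There are three cases.

*Neither $m$ nor $m+1$ is visited.* By (A.8), the condition number is at most $\kappa^2$. This case includes $s=T$.

*Exactly one is visited, say $m$.* By Lemma 3.2, the label-1 part of $\mathbf L_m$ is the Kronecker product of a vector and the matrix $\mathbf H$ with rows $\mathbf g_{1,i}^\top$. At the last update of $m$, formula (A.7) gave

$$\mathbf g_{1,i}^\top=\lambda_i\big(\mathbf G_{m+1}(1,i)\,\mathbf o\big)^\top(\mathbf M_m\mathbf M_m^\top)^{-1},$$

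for a vector $\mathbf o$ independent of $i$. This vector is nonzero because $\widehat{\mathbf Y}_m^s\ne0$.

Thus $\mathbf H$ is a product of three injective matrices, with condition numbers at most $1/\delta$, $\kappa$ and $\kappa^2$. The label-1 part of the current $\mathbf M_m$ contributes one more factor $\kappa$.

*Both are visited.* By Lemma 3.2, $\widehat{\mathbf Y}_m^s$ is a Kronecker product of a column vector, a matrix that depends only on cores $m$ and $m+1$, and a row vector. Its condition number has therefore not changed since the last update of these two cores. By symmetry, assume that this update was at mode $m$, at a time $r$ with $T<r\le s$.

At time $r-1$, mode $m+1$ belonged to a run updated after time $T$. Use $(\mathrm W_{r-1})$, and (A.9) at time $r-1$. They show that every unit vector in the row space of $\mathbf M_m$ had share at most $\chi^5\theta_t\le1/2$ on mode $m+1$.

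Let the rows of $\mathbf V$ be an orthonormal basis of this space. By Lemma 3.2(ii), the columns of $\mathbf V$ with label 1 at mode $m+1$ form a matrix $\mathbf Q\otimes\mathbf v^\top$, where $\|\mathbf v\|=1$ and $\mathbf Q\in\mathbb R^{R\times R^2}$. By the bound on the share, the singular values of $\mathbf Q$ lie in $[\sqrt3/2,1]$.

The update produces the unfolding

$$(\mathbf L_{m-1}\mathbf L_{m-1}^\dagger\otimes\mathbf I)\,\mathbf X^{\langle m\rangle}\mathbf V^\top\mathbf V .$$

Hence the middle Kronecker factor of $\widehat{\mathbf Y}_m^r$ is $\boldsymbol\Lambda\mathbf Q^\top\mathbf Q$. This matrix has rank $R$ and condition number at most $4/(3\delta)$. This proves $(\mathrm C_s)$.

**Step 2: proof of $(\mathrm W_s)$.** Let $[k,k']$ be the run containing $j$, and let $r>T/2$ be the time of its last update. It was the same run at time $r$. By Lemma 3.2(iii), $w_j(\mathcal Y^r)=\rho_r$.

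The cores of the run have not changed since then. With superscripts denoting time,

$$\mathcal Y^s=(\mathbf E\otimes\mathbf I\otimes\mathbf E')\,\mathcal Y^r,\qquad\mathbf E=\mathbf L^s_{k-1}(\mathbf L^r_{k-1})^\dagger,$$

where $\mathbf E'$ is defined in the same way from $\mathbf M_{k'}^\top$.

We claim that $\mathbf E$ has condition number at most $\chi^2$ on the range of $\mathbf L_{k-1}^r$. This is trivial if $k=1$, and it follows from (A.8) if $k-1$ is unvisited.

Otherwise $k-1=m\in B$, and $r>T$. Let $\mathbf F$ have as columns the vectors $\mathbf f_{1,i}$ of core $m+1$. The columns of $\mathbf Y^{\langle m\rangle}$ with label 1 at mode $m+1$ form the Kronecker product of $\mathbf L_m\mathbf F$ and a row vector. This matrix contains $\widehat{\mathbf Y}_m$ and has norm at most $\|\mathcal Y\|$. By $(\mathrm C_r)$ and $(\mathrm C_s)$, both $\mathbf L_m^r\mathbf F$ and $\mathbf L_m^s\mathbf F$ have rank $R$ and condition number at most $\chi$. Since $\mathbf E\mathbf L_m^r\mathbf F=\mathbf L_m^s\mathbf F$, the claim follows.

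The same bound holds for $\mathbf E'$, and both maps commute with $\Pi_j$. Hence $w_j(\mathcal Y^s)\le\chi^4\rho_r\le\chi^4\theta_s$, which completes the induction.

**Step 3: the next update.** By $(\mathrm W_t)$, each segment contains a mode $j$ with $w_j(\mathcal Y^t)\le\chi^4\theta_t$. Let $\mathcal Y\in\mathbb T^{t+1}$ be nonzero.

If $B=B_1$, take such a mode $j$ in the segment not containing $\xi^{t+1}$. By (A.9), $w_j(\mathcal Y)\le\chi^5\theta_t$.

If $B=B_2$, take such modes $j$ and $j'$ in the two segments not containing $\xi^{t+1}$. We claim that

$$w_{\{j,j'\}}(\mathcal Y)\le\chi^2\,w_j(\mathcal Y^t)\,w_{j'}(\mathcal Y^t)\le\chi^{10}\theta_t^2 .$$

If $\xi^{t+1}$ is in the middle segment, apply (A.9) to $\mathcal Y$ with $S=\{j\}$, and to $\Pi_j\mathcal Y$ with $S=\{j'\}$.

If $\xi^{t+1}$ is in an outer segment, let $j$ be the mode in the middle segment. Apply (A.9) to $\mathcal Y$ at the nearer marked bond with $S=\{j,j'\}$. Then apply it to $\Pi_j\mathcal Y^t$ at the farther marked bond with $S=\{j'\}$. This proves the claim.

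Since $\mu\le\chi$, both bounds of the lemma now follow from (2.2) and (A.3). ∎

### A.6 Proof of Theorems 3.3(b) and 3.4(b)

Work on the event of Lemma 3.3. The summands have equal norms, so $\|\mathcal Z\|^2/\|\mathcal X\|^2=1-1/R$.

In Theorem 3.3 we have $\ln\chi=O(N\ln N)$. Hence $\chi^{6t}\varepsilon\le\sqrt\varepsilon\le\chi^{-6}$ for $t\le2^{T/40}$. By induction, Lemma 3.3 gives

$$\theta_t\le\chi^{6(t-T)}\varepsilon\le\sqrt\varepsilon\qquad\text{for }T\le t\le2^{T/40}.$$

In Theorem 3.4 we have $\ln\chi\le O(N\ln N)+2^{T/40}$, so $\varepsilon\le\chi^{-11}$. If $\theta_t\le\varepsilon$, then $\rho_{t+1}\le\chi^{11}\varepsilon^2\le\varepsilon$. Thus $\theta_t\le\varepsilon$ for all $t\ge T$.

In both cases, (2.1) gives the stated bound at time $T$ and at the later times in question. Earlier times follow from the monotonicity of $\mathrm{RSE}_t$. ∎

### A.7 Proof of Theorems 3.3(a) and 3.4(a)

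**Step 1: a sweep as a sequence of projections.** Let $\mathbf M_k$ denote the right interfaces before a sweep and $\mathbf L_k$ the left interfaces after it. Let $\mathbf P_k$ be the orthogonal projector onto the range of $\mathbf L_k$. Put $\mathcal D_k=(\mathbf P_k\otimes\mathbf I)\mathcal X$ and $\mathcal D_0=\mathcal X$. By (A.7),

$$\mathbf L_k=\mathbf D_{k-1}^{\langle k\rangle}\mathbf M_k^\dagger,\qquad\mathcal D_k=(\mathbf P_k\otimes\mathbf I)\mathcal D_{k-1}.$$

The iterate at the end of the sweep is $\mathcal D_{N-1}$.

If $k\notin B$, then $\mathbf X^{\langle k\rangle}$ has rank $R$, so $\mathbf D_{k-1}^{\langle k\rangle}$ has rank at most $R$. By Lemma 3.2(i), $\mathbf L_k$ spans its whole range. Thus $\mathcal D_k=\mathcal D_{k-1}$, and errors arise only at marked bonds.

**Step 2: the initial right interface.** At $m\in B$, the singular value decomposition has the form

$$\mathbf X^{\langle m\rangle}=c\,(\mathbf U_1\mathbf V_1^\top+\delta\,\mathbf U_2\mathbf V_2^\top),\qquad c\sqrt R\le\|\mathcal X\|.$$

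The right singular vectors are $\mathbf e_{(a,i)}\otimes\mathbf y_a$, for unit vectors $\mathbf y_a$. Those with $i=1$ form $\mathbf V_1$, and the others form $\mathbf V_2$.

Using the initial cores, put $\boldsymbol\Omega_l=\mathbf V_l^\top\mathbf M_m^\top$ and $\boldsymbol\Gamma=\boldsymbol\Omega_2\boldsymbol\Omega_1^{-1}$. We claim that, with probability $1-O(1/N)$,

$$\|\boldsymbol\Gamma\|_2\le\tfrac14N^{\sqrt N}.\tag{A.10}$$

The rows of $\boldsymbol\Omega_1$ and $\boldsymbol\Omega_2$ are $(\mathbf G_{m+1}(a,i)\,\mathbf o_a)^\top$, where $\mathbf o_a=\mathbf M_{m+1}\mathbf y_a$. Conditionally on the $\mathbf o_a$, they are independent standard Gaussian vectors multiplied by $\|\mathbf o_a\|$. So, with probability $1-O(1/N)$,

$$\|\boldsymbol\Gamma\|_2\le N^3\,\frac{\max_a\|\mathbf o_a\|}{\min_a\|\mathbf o_a\|}.$$

Compute $\mathbf o_a$ from right to left. By rotational invariance, each mode not adjacent to a marked bond multiplies the norm by an independent chi variable with $R$ degrees of freedom. The two modes at a further marked bond, if there is one, multiply it by

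$$\zeta_0\Big(\sum_i\lambda_i^2\zeta_i^2\Big/\sum_i\lambda_i^2\Big)^{1/2},$$

where the $\zeta_i$ are independent chi variables of the same kind.

The logarithms of all these factors have bounded subexponential norms, uniformly in $\delta\le1$. Their laws do not depend on $a$. By Bernstein's inequality, with probability $1-O(1/N)$, every $\ln\|\mathbf o_a\|$ is within $\frac14\sqrt N\ln N$ of the common mean. This proves (A.10).

**Step 3: one marked bond.** Write $\mathbf X=\mathbf X^{\langle m\rangle}$. The unfolding of $\mathcal Y^*$ is $c\,\mathbf U_1\mathbf V_1^\top$. By the Eckart–Young theorem, $\mathcal Y^*$ is optimal. Its squared relative error is

$$\frac{(R^2-1)\delta^2}{1+(R^2-1)\delta^2}\le R^2\delta^2.$$

By Step 1, a sweep ends at $\mathbf P_m\mathbf X$, where $\mathbf P_m$ projects onto the range of $\mathbf X\mathbf M_m^\top$. The next sweep starts with $\mathbf M_m$ spanning the row space of $\mathbf P_m\mathbf X$. After $s$ sweeps, $\mathbf P_m$ therefore projects onto the range of

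$$\mathbf U_1+\delta^{2s-1}\mathbf U_2\boldsymbol\Gamma .$$

The tangent of the largest angle between this space and the range of $\mathbf U_1$ is $\delta^{2s-1}\|\boldsymbol\Gamma\|_2$. This number bounds $\|\mathbf P_m-\mathbf U_1\mathbf U_1^\top\|_2$. With (A.10), Theorem 3.3(a) follows.

**Step 4: two marked bonds.** In the first sweep, let $\mathbf D=\mathbf D_{m-1}^{\langle m\rangle}$ for $m\in B$. This is $\mathbf X^{\langle m\rangle}$ multiplied on the left by an orthogonal projector. The columns of $\mathbf D\mathbf M_m^\top$ lie in the range of $\mathbf P_m$. Hence

$$\|\mathbf D-\mathbf P_m\mathbf D\|\le\|\mathbf D-\mathbf D\mathbf M_m^\top\boldsymbol\Omega_1^{-1}\mathbf V_1^\top\|\le c\,\delta\,\|\mathbf V_2^\top-\boldsymbol\Gamma\mathbf V_1^\top\|\le\delta\,(R+\|\boldsymbol\Gamma\|_2)\,\|\mathcal X\|.$$

Adding the errors at the two marked bonds and using (A.10) gives $\mathrm{RSE}_N\le\delta N^{\sqrt N}$. This proves Theorem 3.4(a). ∎
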